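\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\hi}{\mathsf{sup}}
\newcommand{\lo}{\mathsf{inf}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[A short proof of Pinelis's bounds]{A short proof of Pinelis's exact bounds on the difference between the arithmetic and geometric means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a nonnegative random variable $X$ with finite mean, Pinelis found the exact upper and lower bounds on $\E X-\exp\E\ln X$, given the variance of $\sqrt X$ and the mean squared distance from $\sqrt X$ to the lower, respectively upper, end of its support. His proof uses the theory of Tchebycheff--Markoff systems. Here both bounds are derived from one elementary identity, which comes from Taylor's formula for the logarithm and compares $\sqrt X$ with a symmetric two-point distribution. The exactness of the bounds is proved as well.
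\end{abstract}

\maketitle

\section{Summary and discussion}

Write $\X_+$ for the class of nonnegative random variables (r.v.'s) with finite mean. For $X\in\X_+$, the difference between the arithmetic and geometric means of $X$ is
\[
D_X:=\E X-\exp\E\ln X,
\]
with $\ln0:=-\infty$ and $\exp(-\infty):=0$. Denote by $m_X$ and $M_X\le\infty$ the infimum and supremum of the support of $X$, and put
\[
V_X:=\Var\sqrt X,\quad
E_X:=\E\big(\sqrt X-\sqrt{m_X}\,\big)^2,\quad
F_X:=\E\big(\sqrt{M_X}-\sqrt X\,\big)^2.
\]
This note gives a short, self-contained proof of the inequalities
\begin{equation}\label{eq:bounds}
(2V_X)\wedge\frac{F_XV_X}{F_X-V_X}\le D_X\le(2V_X)\vee E_X
\end{equation}
and of their exactness, both due to Pinelis \cite{pinelis}. The symbols $\wedge$ and $\vee$ stand for minimum and maximum. The ratio $\frac{FV}{F-V}$ is read as $V$ when $F=\infty$ and as $0$ when $F=V$.

The guiding example is an r.v.\ $Y\ge0$ equal to $\mu-r$ or $\mu+r$ with equal probabilities. The geometric mean of $Y^2$ is then simply $\mu^2-r^2$. The following proposition compares a general $Y$ with this example.

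\begin{proposition}\label{prop}
Let $Y$ be a nonnegative r.v.\ with mean $\mu$ and variance $V\in(0,\infty)$. Let $G:=\exp(2\E\ln Y)$ and $r\in[0,\infty)$.
\begin{enumerate}
\item[(I)] If $r^2\ge V$ and $Y\ge\mu-r$ almost surely (a.s.), then $G\ge\mu^2-r^2$.
\item[(II)] If $r^2\le V$ and $r(Y-\mu)\le V$ a.s., then $G\le\mu^2-r^2$.
\end{enumerate}
\end{proposition}

For $Y=\sqrt X$, the smallest $r$ allowed in (I) and the largest $r$ allowed in (II) give the two bounds in \eqref{eq:bounds}. Their exactness is expressed in terms of the classes
\begin{align*}
\X_{\hi;V,E}&:=\{X\in\X_+\colon V_X=V,\ E_X=E\},\\
\X_{\lo;V,F}&:=\{X\in\X_+\colon V_X=V,\ F_X=F\},
\end{align*}
where $V,E\in[0,\infty)$ and $F\in[0,\infty]$.

\begin{theorem}[Pinelis \cite{pinelis}]\label{th}
Whenever the respective class is nonempty,
\begin{align}
\sup\{D_X\colon X\in\X_{\hi;V,E}\}&=(2V)\vee E,\label{eq:sup}\\
\inf\{D_X\colon X\in\X_{\lo;V,F}\}&=(2V)\wedge\frac{FV}{F-V}.\label{eq:inf}
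\end{align}
The supremum does not change if $X$ is required to take at most two values. The same is true of the infimum when $F<\infty$.
\end{theorem}

Proposition~\ref{prop} and Theorem~\ref{th} are proved in Section~\ref{proofs}.

\begin{remark}
The condition $F<\infty$ in the last sentence of the theorem is not stated in \cite{pinelis}. It is necessary, because all members of $\X_{\lo;V,\infty}$ are unbounded, so that none is two-valued. Equality \eqref{eq:inf} itself is proved below for $F=\infty$ too.
\end{remark}

Among related results, Cartwright and Field \cite{cf} bounded $D_X$ for finitely supported positive $X$ in terms of $\Var X$, $m_X$, and $M_X$. Also for finitely supported $X$, Aldaz showed that $D_X\ge V_X$ \cite{aldaz09}, and later found sharp bounds in terms of $V_X$ and the smallest weight \cite{aldaz12}.

The proof of \eqref{eq:bounds} in \cite{pinelis} has three stages. First, the theory of Tchebycheff--Markoff systems \cite{ks} reduces the problem on a compact subinterval of $(0,\infty)$ to two-point distributions with the same mean and variance as $\sqrt X$. These are in general asymmetric. Second, $D_X$ is shown to be monotone under shifts of such a distribution, by computing a third derivative and the limits of the lower derivatives at infinity. Third, the restrictions on the support are removed by truncation.

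None of these stages is needed here. The new step is to stop matching the variance and to compare $\sqrt X$ with the symmetric distribution on $\{\mu-r,\mu+r\}$. The comparison then gives the final bound at once, with no two-point problem left to solve.

The other ingredients are known. Bounding a second-order Taylor remainder by means of an endpoint of the support is familiar from the usual proof of Bennett's inequality \cite{bennett}. Liao and Berg \cite[Example~2]{lb} apply this idea to the logarithm, expanded at the mean. Expanding it at $\mu\pm r$, as is done below, is a form of the classical method of tangent polynomial bounds in moment problems \cite{ks}. The degenerate case of part (II) uses the standard argument for the variance bound of Bhatia and Davis \cite{bd}. Finally, the two-point examples showing exactness are those of \cite{pinelis}, and the example for $F=\infty$ is a variant of one in the proof of Proposition~2 there.

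\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition~\ref{prop}]
For $c>0$ and $w\ge-c$, integrating the equality $\frac w{c+tw}=\frac wc-\frac{tw^2}{c(c+tw)}$ over $t\in(0,1)$ gives
\begin{equation}\label{eq:taylor}
\ln(c+w)=\ln c+\frac wc-\frac1c\int_0^1\frac{w^2}{c+tw}\,t\dd t,
\end{equation}
both sides being $-\infty$ if $w=-c$. For $s\in(-\mu,\mu)$, put $c:=\mu-s$ and $W:=Y-c$. Then
\[
\E W=s,\qquad \E W^2=V+s^2,\qquad c(c+2s)=\mu^2-s^2.
\]
Take the expectation of \eqref{eq:taylor} with $w=W$, using Tonelli's theorem, and subtract one half of \eqref{eq:taylor} with $w=2s$. The linear terms cancel, leaving
\begin{equation}\label{eq:id}
\E\ln Y-\frac12\ln(\mu^2-s^2)
=\frac1c\int_0^1\Big(\frac{2s^2}{c+2ts}-\E\frac{W^2}{c+tW}\Big)\,t\dd t,
\end{equation}
an identity in $[-\infty,\infty)$. The denominators are positive for $0<t<1$, since $2s>-c$ and $W\ge-c$. It remains to find the sign of the integrand.

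(I) The claim is trivial if $r\ge\mu$. Otherwise take $s=-r$. The hypotheses say that $\E W^2\le2s^2$ and $W\ge2s$ a.s. So the integrand in \eqref{eq:id} is nonnegative, and $G\ge\mu^2-r^2$.

(II) If $r<\mu$, take $s=r$ and let $k:=2s^2/\E W^2$. The hypotheses say that $2s^2\le\E W^2$ and $sW\le\E W^2$ a.s., whence $k\le1$ and $kW\le2s$ a.s. Therefore $k(c+tW)\le c+2ts$ a.s., and
\[
\E\frac{W^2}{c+tW}\ge\frac{k\E W^2}{c+2ts}=\frac{2s^2}{c+2ts}.
\]
So the integrand in \eqref{eq:id} is nonpositive, and $G\le\mu^2-r^2$.

In the degenerate case $r\ge\mu$, consider $U:=V-r(Y-\mu)$, which is a.s.\ nonnegative. Since $0\le\E(YU)=V(\mu-r)$, we get $r=\mu$ and $YU=0$ a.s. As $\E U=V>0$, this forces $\P(Y=0)>0$. Hence $G=0=\mu^2-r^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th}]
If $V_X=0$, then $X$ is a.s.\ constant and $D_X=E_X=F_X=0$. This settles the case $V=0$, so assume that $V>0$.

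\emph{The bounds.} For $X\in\X_+$ with $V_X=V$, let $\mu$ and $G$ be as in Proposition~\ref{prop} with $Y=\sqrt X$. Put $\alpha:=\mu-\sqrt{m_X}\in(0,\infty)$ and $\beta:=\sqrt{M_X}-\mu\in(0,\infty]$. Then $D_X=V+\mu^2-G$ and, with $1/\infty:=0$,
\begin{equation}\label{eq:EF}
E_X=V+\alpha^2,\qquad F_X=V+\beta^2,\qquad \frac{F_XV}{F_X-V}=V+\Big(\frac V\beta\Big)^2.
\end{equation}
Part (I) of the proposition, with $r=\sqrt V\vee\alpha$, gives $D_X\le V+r^2$. Part (II), with $r=\sqrt V\wedge(V/\beta)$, gives $D_X\ge V+r^2$. By \eqref{eq:EF}, these are the two inequalities in \eqref{eq:bounds}.

\emph{Exactness.} By \eqref{eq:EF}, a nonempty class has $E>V$, respectively $F>V$. Choose positive reals $\alpha$ and $\beta$ with $\alpha\beta=V$, taking $\alpha=\sqrt{E-V}$ for \eqref{eq:sup}, and $\beta=\sqrt{F-V}$ for \eqref{eq:inf} with $F<\infty$. Let $Z$ be a zero-mean r.v.\ with values $-\alpha$ and $\beta$, so that $\E Z^2=\alpha\beta=V$. By \eqref{eq:EF}, the two-valued r.v.'s
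\[
X_\mu:=(\mu+Z)^2,\qquad\mu\ge\alpha,
\]
all lie in the class in question. Since $\P(X_\alpha=0)>0$, we have $D_{X_\alpha}=\E X_\alpha=V+\alpha^2$. This equals $E$ in the first case and $\frac{FV}{F-V}$ in the second. As $\mu\to\infty$, we have $2\E\ln(1+Z/\mu)=-V/\mu^2+O(\mu^{-3})$, and so
\[
D_{X_\mu}=V+\mu^2-\mu^2\exp\big(-V/\mu^2+O(\mu^{-3})\big)\longrightarrow2V.
\]
Together with \eqref{eq:bounds}, this proves \eqref{eq:sup}, \eqref{eq:inf} for $F<\infty$, and the assertions about two-valued r.v.'s.

If $F=\infty$, the right-hand side of \eqref{eq:inf} is $V$. For $\varepsilon\in(0,1)$, let $Y$ be $0$ with probability $1-\varepsilon$ and exponentially distributed otherwise, scaled so that $\Var Y=V$. Then $X:=Y^2\in\X_{\lo;V,\infty}$, and $(\E Y)^2\le\varepsilon\E Y^2$ by the Cauchy--Schwarz inequality. Hence $D_X=\E Y^2\le V/(1-\varepsilon)$. Letting $\varepsilon\downarrow0$ finishes the proof.
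\end{proof}

\end{document}
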